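\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\def\rar{\rightarrow}
\def\mq{\mathcal{Q}}
\def\dd{\mathfrak{d}}
\def\cov{\mathrm{cov}(\mathcal{M})}
\DeclareMathOperator{\cf}{cf}
\DeclareMathOperator{\pp}{pp}
\DeclareMathOperator{\val}{val}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\title{\bf The Cost of Eliminating Recursion\\ from Infinitary Definitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recursive definitions with infinite conjunctions and disjunctions are conservative under the stable model semantics. They can also be made explicit, and in this note we ask how large the explicit definition has to be when formulas have finite rank. Suppose first that the bodies of both definitions are positive, that is, free of negation and implication. Then the worst-case cost for countable definitions is exactly the dominating number~$\dd$, and the cost at successor cardinals obeys an exact recurrence. At every singular strong limit cardinal~$\kappa$ of uncountable cofinality, the brute-force bound~$2^\kappa$ is optimal, provably in ZFC. With unrestricted bodies, the cost for countable definitions lies between $\cov$ and~$\dd$, and it is consistently smaller than~$\dd$.
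\end{abstract}

\section{Introduction}

Adding explicit definitions of new atoms to a logic program does not change its stable models, apart from the new atoms themselves \citep{ferlif05,fer05}. \citet{har16} proved this for the infinitary formulas of \citet{tru12}, and for definitions that may be recursive. An example is the conjunction of the formulas
\begin{equation}\label{eq:game}
p_s\rar q_s
\qquad\text{and}\qquad
\bigwedge_{w\in V} q_{svw}\rar q_s ,
\end{equation}
where $V$ is an infinite set, $v\in V$, and $s$ ranges over the sequences of elements of~$V$ of finite even length. Think of two players who take turns choosing elements of~$V$. Then $q_s$ says that from position~$s$ the first player can force a position~$t$ for which $p_t$ holds.

Traditionally a definition is expected to be eliminable as well as conservative: each defined atom should be expressible by a formula in the old atoms. The theorem of Harrison and Lifschitz can be strengthened in this way, because an infinite disjunction can list all sets of rules from which a given atom follows. But this turns a definition of size~$\kappa$ into one of size up to~$2^\kappa$. How much better can one do?

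We study this question mainly for positive definitions, such as~\eqref{eq:game}, and their positive explicit forms. For countable definitions the answer is the dominating number~$\dd$, the least size of a cofinal set of functions from $\omega$ to~$\omega$. So the optimality of brute force in the countable case is independent of ZFC. For definitions of size~$\aleph_n$ the answer is the largest of the dominating numbers of $\aleph_0,\dots,\aleph_n$. At $\kappa=\beth_{\omega_1}$ there is no independence: the answer is~$2^\kappa$. All these lower bounds are witnessed by~\eqref{eq:game}.

The lower bounds continue to hold if negation is allowed in the explicit definition, provided that it has to replace the original one inside recursive programs. For arbitrary explicit forms of countable definitions we prove a weaker lower bound, and we show that the bound~$\dd$ consistently fails. Ranks of formulas are finite, as in the work of Truszczynski and of Harrison and Lifschitz, but the countable positive bound also holds for all countable ranks.

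For finite programs, \citet{lif06} showed that translation into propositional formulas without new atoms has superpolynomial cost, under an assumption from complexity theory. In the infinite case it is classical that a countable recursion may need an uncountable formula, because well-foundedness of trees is not a Borel property \citep{kec95}. \citet{mil11} studied the hierarchy generated by unions and intersections of $\aleph_1$ sets of reals, and showed that it has length~$\omega_2$ under Martin's axiom with $2^{\aleph_0}>\aleph_1$.

Our lower bound method adapts ideas from circuit complexity. A formula is viewed as a conversation between two players \citep{kar90}, and the players are made to chase pointers, as in the treatment of the monotone depth hierarchy \citep{kla84} by \citet{nis93}. \citet{sip83} proved a depth hierarchy for countable circuits, and \citet{lea26} developed Karchmer--Wigderson games, including monotone ones, for Borel functions. Here conjunctions and disjunctions may have more members than there are atoms, and the problem is to find the cardinality at which the hierarchy collapses.

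\section{Review: Infinitary Definitions}

The terminology in this section is that of \citet{har16}. {\it Formulas} over a set~$\sigma$ of atoms are built from atoms by forming implications $F\rar G$, conjunctions~$\mathcal{H}^\land$, and disjunctions~$\mathcal{H}^\lor$, where $\mathcal H$ is a set of formulas. The {\it rank} of a formula is the least nonnegative integer exceeding the ranks of its immediate subformulas. Thus $\mathcal H$ may have any cardinality, but the ranks of its members must be bounded. We write $\top$ for~$\emptyset^\land$, $\bot$ for~$\emptyset^\lor$, and $\neg F$ for $F\rar\bot$.

Interpretations are subsets of~$\sigma$, and satisfaction is classical. The {\it reduct}~$F^I$ is formed by replacing with~$\bot$ the atoms and implications in~$F$ that $I$ does not satisfy. For $\mq\subseteq\sigma$, a model~$I$ of~$F$ is {\it $\mq$-stable} if $F^I$ has no model $K\subsetneq I$ with $I\setminus K\subseteq\mq$. It is {\it stable} if it is $\sigma$-stable.

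A {\it definition for~$\mq$} is a conjunction~$G$ of rules
\begin{equation}\label{eq:rule}
H_r\land C_r^\land\rar q_r ,
\end{equation}
where $q_r\in\mq$, $C_r\subseteq\mq$, and $H_r$ contains no atoms from~$\mq$. It is {\it explicit} if all~$C_r$ are empty; its rules are then written $H_r\rar q_r$.

For $J\subseteq\sigma\setminus\mq$, let $G(J)$ be the least set $S\subseteq\mq$ such that $q_r\in S$ whenever $J\models H_r$ and $C_r\subseteq S$. The $\mq$-stable models of~$G$ are exactly the sets $J\cup G(J)$ \citep[Lemma~9 and its proof]{har16}. The Theorem on Infinitary Definitions from that paper states that if $F$ contains no atoms from~$\mq$, then deleting these atoms maps the stable models of $F\land G$ bijectively onto the stable models of~$F$.

\section{Review: Three Cardinals}\label{sec:card}

We work in ZFC. For an infinite regular cardinal~$\kappa$, the {\it dominating number}~$\dd_\kappa$ is the least size of a set~$\mathcal D$ of functions from $\kappa$ to~$\kappa$ such that every function from $\kappa$ to~$\kappa$ is pointwise bounded by a member of~$\mathcal D$. It satisfies $\kappa<\dd_\kappa\le2^\kappa$. We write $\dd$ for~$\dd_{\aleph_0}$.

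By $\cov$ we denote the least number of nowhere dense sets that cover the real line. No non-empty Polish space is covered by fewer nowhere dense sets. We have $\aleph_1\le\cov\le\dd\le2^{\aleph_0}$. Martin's axiom implies $\cov=2^{\aleph_0}$, whereas in the random real model $\dd=\aleph_1<2^{\aleph_0}$. See \citet{bla10} for these facts.

For a singular cardinal~$\kappa$, the {\it pseudopower} $\pp(\kappa)$ is the supremum of the cofinalities of the linear orders $\prod\Theta/D$. Here $\Theta$ is a cofinal subset of~$\kappa$ consisting of $\cf\kappa$ regular cardinals, and $D$ is an ultrafilter on~$\Theta$ containing no bounded subset of~$\kappa$. Always $\kappa<\pp(\kappa)\le2^\kappa$. We will use the following theorem of \citet{she94}: {\it if $\kappa$ is a singular strong limit cardinal, and either $\cf\kappa>\aleph_0$ or $\kappa=\aleph_\omega$, then $\pp(\kappa)=2^\kappa$.} (For the first case see Chapter~II, Section~5 of that book; for the second see also \citealp[Chapter~24]{jec03}.)

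\section{Explicit Forms and their Size}\label{sec:main}

Let $G$ be a definition for~$\mq$. An {\it explicit form} of~$G$ is an explicit definition~$E$ for~$\mq$ with the same $\mq$-stable models; in other words, $E(J)=G(J)$ for all~$J$. By $E_q$ we denote the disjunction of the bodies of the rules of~$E$ with head~$q$, so that
\[
J\models E_q\quad\text{iff}\quad q\in G(J).
\]
Atoms in the bodies of~$E$ that do not occur in~$G$ can always be replaced by~$\bot$.

The {\it size} of a formula is the cardinality of the set of its subformulas. A formula is {\it positive} if it contains no implications, and hence no negations. A definition is called {\it positive} if all its formulas~$H_r$ are positive.

Every definition has a {\it brute-force} explicit form, consisting of the rules
\begin{equation}\label{eq:brute}
\bigvee_Y\;\bigwedge_{r\in Y}H_r\;\rar\; q .
\end{equation}
Here $q$ is a head of~$G$, and $Y$ ranges over the sets of rules such that $q$ follows from the implications $C_r^\land\rar q_r$ with $r\in Y$. This form is positive if $G$ is. Its size is at most~$2^\kappa$ if $G$ has infinite size~$\kappa$.

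If all sets~$C_r$ are finite, then finite sets~$Y$ suffice, and an infinite size does not increase. This covers, for instance, the definition of transitive closure.

\medskip\noindent{\it Example}\newline
Let $G_V$ be the conjunction of formulas~\eqref{eq:game}, read as rules~\eqref{eq:rule} with $C_r=\emptyset$ and $H_r=\top$, respectively. It is a positive definition of size~$|V|$ for the set of atoms~$q_s$. Up to renaming atoms, it depends only on~$|V|$. Some of its sets~$C_r$ are infinite.

\medskip

For an infinite cardinal~$\kappa$, let $c(\kappa)$ be the least~$\lambda$ such that every positive definition of size at most~$\kappa$ has a positive explicit form of size at most~$\lambda$.

\medskip\noindent{\it Theorem on Positive Explicit Forms}
\begin{enumerate}
\item[(i)] If $\kappa$ is regular and $2^{<\kappa}=\kappa$ then $c(\kappa)=\dd_\kappa$. In particular, $c(\aleph_0)=\dd$.
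\item[(ii)] For every infinite~$\kappa$, $c(\kappa^+)=\max(c(\kappa),\dd_{\kappa^+})$.
\item[(iii)] If $\kappa$ is singular and $2^{\cf\kappa}<\kappa$ then $c(\kappa)\ge\pp(\kappa)$.
\item[(iv)] If $\kappa$ is a singular strong limit cardinal, and either $\cf\kappa>\aleph_0$ or $\kappa=\aleph_\omega$, then $c(\kappa)=2^\kappa$.
\end{enumerate}

Parts (i) and~(ii) give
\[
c(\aleph_n)=\max(\dd_{\aleph_0},\dots,\dd_{\aleph_n})
\]
with no assumptions on cardinal arithmetic. Part~(iv) applies to $\kappa=\beth_{\omega_1}$ in every model of ZFC. This includes the models, obtained from large cardinals, in which $2^\kappa>\kappa^+$.

The lower bounds are unaffected by auxiliary atoms introduced in finitely many layers of positive explicit definitions. Substituting such atoms away keeps the rank finite and does not increase an infinite size.

The second theorem describes what happens to countable definitions when positivity is dropped.

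\medskip\noindent{\it Theorem on Unrestricted Explicit Forms}
\begin{enumerate}
\item[(i)] Every countable definition has an explicit form of size at most~$\dd$.
\item[(ii)] Every explicit form of~$G_\omega$ has size at least~$\cov$.
\item[(iii)] It is consistent, relative to ZFC, that $\dd=\aleph_2$ and every countable definition has an explicit form of size at most~$\aleph_1$.
\end{enumerate}

\noindent{\it Example (continued)}\newline
The proofs below show that the smallest positive explicit form of~$G_\omega$ has size exactly~$\dd$. Under Martin's axiom, all its explicit forms have size at least~$2^{\aleph_0}$. In the model used for~(iii), it has an explicit form of size~$\aleph_1$, but no positive one of that size.

\section{Upper Bounds}

Let $\kappa$ be an infinite regular cardinal, and let $G$ be a non-empty definition of size at most~$\kappa$, not necessarily positive. List its rules~\eqref{eq:rule} with indices $r<\kappa$, allowing repetitions. Identify the atoms of~$\mq$ that occur in~$G$ with ordinals below~$\kappa$.

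We truncate the sets~$C_r$, as in the standard argument that covers an analytic set by $\dd$ compact sets. For $f:\kappa\to\kappa$ and $\delta<\kappa$, let $G_{f,\delta}$ be the definition with the rules
\[
p_r\land(C_r\cap f(r))^\land\rar q_r\qquad(r<\delta),
\]
where the $p_r$ are new atoms. It is positive, and by regularity its size is less than~$\kappa$. Let $J^*=\{p_r: J\models H_r\}$, and fix a set~$\mathcal D$ of size~$\dd_\kappa$ as in Section~\ref{sec:card}.

\begin{lemma}\label{lem:trunc}
For every $J\subseteq\sigma\setminus\mq$,
\[
G(J)=\bigcap_{f\in\mathcal D}\;\bigcup_{\delta<\kappa}G_{f,\delta}(J^*).
\]
\end{lemma}

\begin{proof}
Denote the inner union by~$U_f$. It is an increasing union. Assume that $J\models H_r$ and $C_r\subseteq U_f$. By regularity, $C_r\cap f(r)\subseteq G_{f,\delta}(J^*)$ for some $\delta>r$, so that $q_r\in U_f$. Hence $G(J)\subseteq U_f$ for every~$f$.

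For the converse, choose $g:\kappa\to\kappa$ such that $C_r\cap g(r)\not\subseteq G(J)$ whenever $C_r\not\subseteq G(J)$. Take $f\in\mathcal D$ with $f\ge g$. If $p_r\in J^*$ and $C_r\cap f(r)\subseteq G(J)$, then $C_r\subseteq G(J)$, and so $q_r\in G(J)$. It follows that $U_f\subseteq G(J)$.
\end{proof}

\begin{lemma}\label{lem:upper}
Assume that the definitions~$G_{f,\delta}$ have positive explicit forms~$E^{f,\delta}$ of size at most~$\nu$ whose ranks are bounded. Then $G$ has an explicit form of size at most $\max(\nu,\dd_\kappa)$, which is positive if $G$ is. If $2^{<\kappa}=\kappa$ then the assumption holds with $\nu=\kappa$.
\end{lemma}

\begin{proof}
For each head~$q$ of~$G$, take the rule
\[
\bigwedge_{f\in\mathcal D}\;\bigvee_{\delta<\kappa}E^{f,\delta}_q\;\rar\;q
\]
and substitute $H_r$ for~$p_r$ in it. The ranks of the~$H_r$ are bounded, since $G$ is a formula. So the ranks of the resulting rules are bounded. By Lemma~\ref{lem:trunc} their conjunction is an explicit form of~$G$, and it has the required size. For the last assertion use~\eqref{eq:brute}: there are at most $2^{|\delta|}\le\kappa$ sets~$Y$.
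\end{proof}

\begin{lemma}\label{lem:succ}
For every infinite~$\mu$, $c(\mu^+)\le\max(c(\mu),\dd_{\mu^+})$.
\end{lemma}

\begin{proof}
Consider the definitions of size at most~$\mu$ in which every~$H_r$ is an atom. We claim that, for a single~$n$, all of them have positive explicit forms of size at most~$c(\mu)$ and rank at most~$n$.

Otherwise choose a counterexample~$G_n$ for each~$n$, using pairwise disjoint sets of atoms. Their rules have bounded rank, and together they make up a positive definition of size at most~$\mu$. That definition has a positive explicit form of size at most~$c(\mu)$, say of rank~$n$. Keep only the rules whose heads are defined atoms of~$G_n$, and replace atoms foreign to~$G_n$ by~$\bot$ in their bodies. The result contradicts the choice of~$G_n$.

Now apply Lemma~\ref{lem:upper} with $\kappa=\mu^+$ and $\nu=c(\mu)$.
\end{proof}

\section{Proof of the Theorem on Positive Explicit Forms}

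The lower bounds reduce to a covering problem. Let $V$ be an infinite set. Assume that some subsets of~$V$ are designated {\it thick}, that at least one set is thick, and that every thick set has at least two elements. A {\it trap} is a set of functions of the form
\[
\{a\in V^V:\ a(v)\in Z_v\text{ for all }v\in L\},
\]
where $L$ is thick and none of the sets $Z_v\subseteq V$ is thick.

\begin{lemma}\label{lem:trap}
If $\lambda\ge|V|$ and $V^V$ is not covered by $\lambda$ traps, then $G_V$ has no positive explicit form of size at most~$\lambda$.
\end{lemma}

\begin{proof}
Call a subset of~$V^V$ {\it small} if it is covered by at most~$\lambda$ traps, and {\it large} otherwise. A union of $\lambda$ small sets is small, and $V^V$ is large. For $A\subseteq V^V$ and $v\in V$, let
\[
\val(A,v)=\bigl\{w\in V:\ \{a\in A: a(v)=w\}\text{ is large}\bigr\}.
\]
We observe that
\begin{equation}\label{eq:thick}
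\text{if $A$ is large and $L$ is thick, then $\val(A,v)$ is thick for some $v\in L$.}
\end{equation}
Indeed, otherwise the functions~$a$ with $a(v)\in\val(A,v)$ for all $v\in L$ form a trap. The members of~$A$ outside this trap lie in at most $|V\times V|\le\lambda$ small sets, so that $A$ is small.

Using~\eqref{eq:thick}, fix $v_0$ such that $\val(V^V,v_0)$ is thick. Any two functions $a,b\in V^V$ determine a {\it play}
\[
v_1=a(v_0),\quad v_2=b(v_1),\quad v_3=a(v_2),\quad\dots
\]
For a sequence $s=(s_1,\dots,s_{2m})$, put $s_0=v_0$. Say that $s$ {\it follows~$a$ at odd moves} if $s_{2i+1}=a(s_{2i})$ for all $i<m$. Say that it {\it follows~$b$ at even moves} if $s_{2i+2}=b(s_{2i+1})$ for all $i<m$.

Assume that $E$ is a positive explicit form of~$G_V$ of size at most~$\lambda$. Let $\epsilon$ be the empty sequence, and let $n$ be an even number greater than the rank of~$E_{q_\epsilon}$. Define
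\begin{align*}
X_a&=\{p_s:\ s\text{ has length $n$ and follows $a$ at odd moves}\},\\
Y_b&=\{p_s:\ s\text{ has length $n$ and does not follow $b$ at even moves}\}.
\end{align*}
By backward induction on length, $G_V(X_a)$ contains~$q_s$ for every~$s$ of even length at most~$n$ that follows~$a$ at odd moves. In particular, it contains~$q_\epsilon$.

On the other hand, if $s$ follows~$b$ at even moves then so does $s\,v\,b(v)$, for every~$v$. Therefore the set of atoms~$q_s$ such that $s$ does not follow~$b$ at even moves is closed under the rules of~$G_V$ on input~$Y_b$. This set does not contain~$q_\epsilon$. Consequently $E_{q_\epsilon}$ is true in every~$X_a$ and false in every~$Y_b$.

Say that a pair $(A,B)$ of large sets is {\it open at~$j$} if
\begin{itemize}
\item all pairs $(a,b)\in A\times B$ determine the same moves $v_1,\dots,v_j$, and
\item $\val(A,v_j)$ is thick if $j$ is even, and $\val(B,v_j)$ is thick if $j$ is odd.
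\end{itemize}
Such a pair can always be {\it advanced} to a pair that is open at $j+1$. If $j$ is even, use~\eqref{eq:thick} to find $w\in\val(A,v_j)$ such that $\val(B,w)$ is thick, and replace~$A$ by $\{a\in A: a(v_j)=w\}$. If $j$ is odd, do the same with the roles of $A$ and~$B$ exchanged.

We prove the following claim by induction on the rank~$k$ of a subformula~$H$ of~$E_{q_\epsilon}$:
\begin{quote}
if $(A,B)$ is open at~$j$, and $H$ is true in~$X_a$ for all $a\in A$ and false in~$Y_b$ for all $b\in B$, then $j+k\ge n$.
\end{quote}

{\it Case 1:} $H$ is an atom. Then it is~$p_s$ for a sequence~$s$ of length~$n$ that follows every $a\in A$ at odd moves and every $b\in B$ at even moves. So all the plays begin with~$s$. If $j<n$, the thick set in the definition of openness has at most the one element~$s_{j+1}$, which is impossible.

{\it Case 2:} $H$ is a disjunction. Advancing the pair if necessary, we can assume that it is open at an odd number $j'\le j+1$. Every~$X_a$ with $a\in A$ satisfies one of the at most~$\lambda$ disjunctive terms. Hence some term~$H'$ is true in~$X_a$ for all~$a$ in a large set $A'\subseteq A$. It is false in~$Y_b$ for all $b\in B$. Since $j'$ is odd, $(A',B)$ is still open at~$j'$. The rank of~$H'$ is at most $k-1$, so the induction hypothesis gives $(j+1)+(k-1)\ge n$.

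{\it Case 3:} $H$ is a conjunction. Arrange that the pair is open at an even number $j'\le j+1$. Shrink~$B$ to a large set on which a single conjunctive term is false, and conclude as in Case~2.

The pair $(V^V,V^V)$ is open at~$0$. By the claim, the rank of~$E_{q_\epsilon}$ is at least~$n$, contrary to the choice of~$n$.
\end{proof}

\begin{lemma}\label{lem:regular}
If $\kappa$ is an infinite regular cardinal, then every positive explicit form of~$G_\kappa$ has size at least~$\dd_\kappa$.
\end{lemma}

\begin{proof}
Let $\kappa\le\lambda<\dd_\kappa$. Take $V=\kappa$, and let the thick sets be the unbounded ones. Consider traps given by $L^t$ and~$Z^t_v$, for $t<\lambda$. For $u<\kappa$, define $g^t(u)=\sup Z^t_v$, where $v$ is the least element of~$L^t$ with $v\ge u$.

Since $\lambda<\dd_\kappa$, some $a:\kappa\to\kappa$ is pointwise bounded by none of the functions~$g^t$. By regularity we can increase~$a$ so that it is nondecreasing. Given~$t$, choose $u$ with $a(u)>g^t(u)$, and let $v$ be as above. Then $a(v)\ge a(u)>\sup Z^t_v$. Thus $a$ belongs to none of the traps, and Lemma~\ref{lem:trap} applies.
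\end{proof}

\begin{lemma}\label{lem:singular}
If $\kappa$ is singular and $2^{\cf\kappa}<\kappa$, then every positive explicit form of~$G_\kappa$ has size at least~$\pp(\kappa)$.
\end{lemma}

\begin{proof}
Let $\kappa\le\lambda<\pp(\kappa)$, and put $\chi=2^{\cf\kappa}$. Choose $\Theta$ and~$D$ as in Section~\ref{sec:card} so that $\prod\Theta/D$ has cofinality greater than~$\lambda$. Then
\begin{equation}\label{eq:directed}
\text{any $\lambda$ members of $\textstyle\prod\Theta$ have a strict upper bound modulo~$D$.}
\end{equation}
After discarding a bounded part of~$\Theta$, we can assume that all its members exceed~$\chi$.

Let $V=\{(\theta,\alpha):\theta\in\Theta,\ \alpha<\theta\}$, so that $|V|=\kappa$. For $L\subseteq V$ write $L_\theta=\{\alpha:(\theta,\alpha)\in L\}$. Call $L$ thick if
\[
\{\theta\in\Theta: L_\theta\text{ is unbounded in }\theta\}\in D .
\]
Consider traps given by $L^t$ and~$Z^t_v$, for $t<\lambda$. We construct a function outside all of them in three steps.

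First we choose its possible values. For each~$t$ and each $v\in L^t$, the set of~$\theta$ for which $(Z^t_v)_\theta$ is bounded belongs to~$D$. Apply~\eqref{eq:directed} to these at most~$\lambda$ sequences of bounds. We obtain $\eta\in\prod\Theta$ such that the points $w_\theta=(\theta,\eta(\theta))$ have the following property: for each~$t$ and each $v\in L^t$ there is $e(t,v)\in\Theta$ with
\begin{equation}\label{eq:escape}
w_{e(t,v)}\notin Z^t_v .
\end{equation}

Next we make $e(t,v)$ depend on the first component of~$v$ only. Let $\Theta^t\in D$ be the set of~$\theta$ for which $L^t_\theta$ is unbounded. Each $\theta\in\Theta^t$ is regular and greater than~$|\Theta|$. So there is $n^t(\theta)\in\Theta$ such that
\[
M^t_\theta=\{\alpha\in L^t_\theta:\ e(t,(\theta,\alpha))=n^t(\theta)\}
\]
is unbounded in~$\theta$. Extend $n^t$ arbitrarily to a function from $\Theta$ to~$\Theta$. There are only~$\chi$ functions from $\Theta$ to~$\Theta$; list them as $n_\xi$, for $\xi<\chi$.

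Finally we reserve an interval in each~$\theta$ for each~$n_\xi$. Define a pointwise nondecreasing sequence of functions $h_\xi\in\prod\Theta$, for $\xi<\chi$, as follows. Let $h_0=0$. At limit stages take pointwise suprema, which is possible because each~$\theta$ is regular and exceeds~$\chi$. Given~$h_\xi$, use~\eqref{eq:directed} to choose $h_{\xi+1}\ge h_\xi$ such that, for every $t<\lambda$,
\begin{equation}\label{eq:meet}
\bigl\{\theta\in\Theta^t:\ \min\bigl(M^t_\theta\setminus h_\xi(\theta)\bigr)<h_{\xi+1}(\theta)\bigr\}\in D .
\end{equation}
For a fixed~$\theta$ the intervals $[h_\xi(\theta),h_{\xi+1}(\theta))$ are disjoint. So we can define $a:V\to V$ by
\[
a(\theta,\alpha)=w_{n_\xi(\theta)}\qquad\text{if }h_\xi(\theta)\le\alpha<h_{\xi+1}(\theta),
\]
giving it arbitrary values elsewhere.

Fix $t$, and take $\xi$ with $n_\xi=n^t$. By~\eqref{eq:meet}, there are $\theta\in\Theta^t$ and $\alpha\in M^t_\theta$ with $h_\xi(\theta)\le\alpha<h_{\xi+1}(\theta)$. The point $v=(\theta,\alpha)$ belongs to~$L^t$, and
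\[
a(v)=w_{n^t(\theta)}=w_{e(t,v)}.
\]
By~\eqref{eq:escape}, $a(v)\notin Z^t_v$. Thus $a$ belongs to none of the traps, and Lemma~\ref{lem:trap} applies.
\end{proof}

\begin{proof}[Proof of the Theorem on Positive Explicit Forms]
Part~(i) follows from Lemmas~\ref{lem:upper} and~\ref{lem:regular}. Part~(ii) follows from Lemmas~\ref{lem:succ} and~\ref{lem:regular}, since $c$ is nondecreasing. Part~(iii) follows from Lemma~\ref{lem:singular}. Part~(iv) follows from~(iii), Shelah's theorem, and the brute-force bound.
\end{proof}

In the countable case, the lower bound does not depend on ranks being finite.

\begin{prop}
Allow arbitrary ordinals as ranks. Every positive explicit form of~$G_\omega$ whose rank is countable has size at least~$\dd$.
\end{prop}

\begin{proof}
We modify the proof of Lemma~\ref{lem:trap}, with $V=\omega$, $\lambda<\dd$, and the infinite sets as the thick ones. Assign countable ordinals~$\tau(s)$ to all finite sequences as follows. Let $\tau(\epsilon)$ exceed the rank of~$E_{q_\epsilon}$. If $\tau(s)=0$, let $\tau(sw)=0$ for all~$w$. Otherwise choose the ordinals $\tau(sw)<\tau(s)$ so that, for every $\rho<\tau(s)$, we have $\tau(sw)\ge\rho$ for all but finitely many~$w$.

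In the definitions of $X_a$ and~$Y_b$, use the sequences of even length with $\tau(s)=0$ instead of those of length~$n$. Then $q_\epsilon\in G_\omega(X_a)$ by induction on~$\tau$, and $q_\epsilon\notin G_\omega(Y_b)$ as before.

The claim now says that the rank~$\rho$ of~$H$ is at least $\tau(v_1\dots v_j)$. Assume that it is smaller. If $H$ is~$p_s$, then $\tau(s)=0$, so $s$ is longer than~$j$, and we get the same contradiction as before. In the other cases, before advancing the pair, remove from the thick set the finitely many~$w$ with $\tau(v_1\dots v_jw)<\rho$. The remaining set is thick, so~\eqref{eq:thick} still applies. Whether or not the pair is advanced, the term chosen next has rank less than the current value of~$\tau$. This contradicts the induction hypothesis.
\end{proof}

Bodies of rank~$\omega_1$ behave differently. Each countable stage of a countable recursion is described by a countable formula of countable rank, and the disjunction over all stages has size at most~$\aleph_1$.

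\section{Application: Definitions inside Recursive Programs}

A program may use a defined atom to derive atoms that occur in the bodies of its definition. If an explicit definition is to replace a positive one in such programs, then negation does not make it smaller.

\begin{prop}\label{prop:context}
Let $G$ be a positive definition for~$\mq$, and let $E$ be an explicit definition for~$\mq$ in whose bodies every implication is a negation. Assume that $F\land G$ and $F\land E$ have the same stable models whenever $F$ is a conjunction of atoms~$p$ and implications $q\rar p$, with $q\in\mq$ and $p\notin\mq$. If $E$ has size at most~$\lambda$, where $\lambda$ is infinite, then $G$ has a positive explicit form of size at most~$\lambda$.
\end{prop}

\begin{proof}
Let $T=\sigma\setminus\mq$. Form~$E^+$ by replacing each maximal subformula~$\neg H$ in the bodies of~$E$ with $\top$ or~$\bot$, according to its truth value in~$T$. We show that $E^+$ is an explicit form of~$G$.

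Let $F$ be as in the statement, and let $I\supseteq T$. The reduct $(\neg H)^I$ is equivalent to the constant that replaced~$\neg H$. Hence $I$ satisfies $F\land E$ iff it satisfies $F\land E^+$, and in that case $(F\land E)^I$ and $F\land E^+$ are satisfied by the same subsets of~$I$.

Both $F\land E^+$ and $F\land G$ have least models, because their rules have positive bodies and atomic heads. So $I$ is a stable model of $F\land E$ iff it is the least model of $F\land E^+$. Likewise, $I$ is a stable model of $F\land G$ iff it is the least model of $F\land G$. By the assumption, if one of these two least models includes~$T$ then they coincide.

Taking $F=T^\land$ gives $E^+(T)=G(T)$. For $J\subsetneq T$ and $q\in\mq$, let $F$ consist of the atoms in~$J$ and the implications $q\rar p$ for all $p\in T$. The least model of $F\land G$ includes~$T$ iff $q\in G(J)$. The least model of $F\land E^+$ includes~$T$ iff $q\in E^+(J)$. Hence $E^+(J)=G(J)$.
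\end{proof}

The lower bounds of Lemmas~\ref{lem:regular} and~\ref{lem:singular} therefore apply to every such replacement~$E$ for~$G_\kappa$.

\section{Proof of the Theorem on Unrestricted Explicit Forms}

The next lemma is a category argument in the style of \citet{sip83}, with countable unions replaced by unions of fewer than $\cov$ sets; compare \citet{mil11}.

\begin{lemma}\label{lem:cov}
Every explicit form of~$G_\omega$ has size at least~$\cov$.
\end{lemma}

\begin{proof}
Assume that $E$ is an explicit form of size at most~$\lambda$, where $\aleph_0\le\lambda<\cov$. Choose an even~$n$ that exceeds the rank of~$E_{q_\epsilon}$ by at least~$2$. Consider the tree of sequences of natural numbers of length at most~$n$. The {\it height} of a node is $n$ minus its length.

A labeling~$\ell$ of this tree by $0$ and~$1$ is {\it valid} if each inner node has label~$1$ exactly when one of its children has label~$0$. The valid labelings form a $G_\delta$ set in the product topology, and hence a Polish space. We evaluate formulas at~$\ell$ by using the interpretation $\{p_s: s\text{ is a leaf},\ \ell(s)=1\}$. By backward induction, $G_\omega$ derives~$q_s$ from this interpretation, for a node~$s$ of even length, iff $\ell(s)=1$. So $E_{q_\epsilon}$ is true at~$\ell$ iff $\ell(\epsilon)=1$.

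A {\it condition} is a finite partial labeling in which no parent and child both have label~$0$. Every condition~$\pi$ extends to a valid labeling. To see this, proceed from the root. For each inner node labeled~$1$, give label~$0$ to a child whose subtree is disjoint from the domain of~$\pi$. Give label~$1$ to all other unlabeled nodes. The sets~$[\pi]$ of valid extensions thus form a countable base of non-empty open sets.

Call a set {\it thin} if it is covered by $\lambda$ nowhere dense sets. Call it {\it full in~$\pi$} if its intersection with~$[\pi']$ is not thin for any condition $\pi'\supseteq\pi$. The set~$[\pi]$ is full in~$\pi$, because $\lambda<\cov$.

If a set that is full in~$\pi$ is the union of at most~$\lambda$ pieces, then some piece is full in some $\pi'\supseteq\pi$. Indeed, otherwise each piece is thin in each of countably many basic open sets whose union is dense in~$[\pi]$. Then each piece is thin in~$[\pi]$, and so is their union.

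We prove the following claim by induction on~$k$:
\begin{quote}
if conditions $\pi$ and~$\rho$ have the same restriction to the nodes of height at most $k+1$, then no subformula of~$E_{q_\epsilon}$ of rank at most~$k$ is true on a set full in~$\pi$ and false on a set full in~$\rho$.
\end{quote}

An atom that is true on a dense subset of~$[\pi]$ is~$p_s$ for a leaf~$s$. Moreover, either $\pi(s)=1$ or $\pi$ gives label~$0$ to the parent of~$s$. The same then holds for~$\rho$, so the atom is true throughout~$[\rho]$.

For a compound formula, we divide one of the two sets into pieces. For a disjunction, divide the first set according to a term that is true. For a conjunction, divide the second set according to a term that is false. For an implication, divide the first set according to whether the antecedent is false or the consequent is true. (The formulas $\top$ and~$\bot$ clearly cannot violate the claim.)

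Choose a piece that is full in an extension of the corresponding condition; by symmetry, say in $\pi'\supseteq\pi$. An immediate subformula has one truth value on this piece and the opposite value on the undivided set. Let $\rho'$ be the union of~$\rho$ and the restriction of~$\pi'$ to heights at most~$k$. This is a condition: a parent and child in its domain are both labeled as in~$\pi'$ if the child has height at most~$k$, and both as in~$\rho$ otherwise. The undivided set is full in~$\rho'$, and $\pi'$ and~$\rho'$ have the same restriction to heights at most~$k$. This contradicts the induction hypothesis.

It remains to apply the claim to~$E_{q_\epsilon}$, with $\pi=\{\epsilon\mapsto1\}$ and $\rho=\{\epsilon\mapsto0\}$.
\end{proof}

\citet{shs94} showed that the following statement is consistent with $\dd=\aleph_2$. Both hold after iteratively adding $\omega_2$ Miller reals to a model of the continuum hypothesis.
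\begin{equation}\tag{$\ast$}
\parbox{0.85\linewidth}{For every function of Baire class~1 from $2^\omega$ to~$2^\omega$, the space~$2^\omega$ is the union of $\aleph_1$ sets such that the restriction of the function to each of them is continuous.}
\end{equation}
To carry ($\ast$) through a transfinite recursion, we use an idea of \citet{end70}: a hierarchy is arithmetical in any oracle that computes each of its proper initial segments.

\begin{lemma}\label{lem:dec}
If \textup{($\ast$)} holds then every countable definition has an explicit form of size at most~$\aleph_1$.
\end{lemma}

\begin{proof}
Number the rules of a countable definition~$G$, and the defined atoms occurring in it, by natural numbers. Let the real~$g$ encode the map $r\mapsto(C_r,q_r)$. For each $\alpha<\omega_1$ fix an injection $e_\alpha:\alpha\to\omega$, and let the real~$o_\alpha$ encode its range together with the induced order.

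The Turing jump $y\mapsto y'$ is of Baire class~1, and a continuous function on a subset of~$2^\omega$ is computable relative to some oracle. So ($\ast$) gives a set~$Z$ of at most $\aleph_1$ reals such that every~$y$ satisfies $y'\le_T y\oplus z$ for some $z\in Z$. Add to~$Z$ the real~$g$, all~$o_\alpha$, and the graphs of all maps $e_\alpha\circ e_\gamma^{-1}$ with $\gamma<\alpha$. By taking countable joins, choose reals~$z_\beta$, for $\beta<\omega_1$, that are nondecreasing in Turing degree and such that each member of~$Z$ is computable from one of them.

Fix an input~$J$, and let $X=\{r:J\models H_r\}$. Let $\mathcal I$ be the set of reals computable from $X\oplus z_\beta$ for some~$\beta$. It is closed under join and jump, and hence under arithmetical definability. Any countably many of its members are computable from a single member.

The set~$G(J)$ is the union of the stages
\[
S_\gamma=\Bigl\{q_r:\ r\in X,\ C_r\subseteq\bigcup_{\delta<\gamma}S_\delta\Bigr\}\qquad(\gamma<\omega_1).
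\]
For $\gamma\le\alpha$, let
\[
Y_{\alpha,\gamma}=\{(e_\alpha(\delta),q):\ \delta<\gamma,\ q\in S_\delta\}.
\]
The recursion equations determine this set uniquely. So the property of being equal to~$Y_{\alpha,\gamma}$ is expressed by a fixed arithmetical formula with the parameters $X$, $g$, $o_\alpha$ and, if $\gamma<\alpha$, the number~$e_\alpha(\gamma)$.

We show by induction that $Y_{\alpha,\alpha}\in\mathcal I$. For $\gamma<\alpha$, the set~$Y_{\alpha,\gamma}$ is arithmetical in $Y_{\gamma,\gamma}$ and $e_\alpha\circ e_\gamma^{-1}$, so it belongs to~$\mathcal I$. Choose $u\in\mathcal I$ that computes each of these countably many sets, as well as $X$, $g$, and~$o_\alpha$. A pair $(e_\alpha(\gamma),q)$ belongs to~$Y_{\alpha,\alpha}$ iff some machine with oracle~$u$ computes~$Y_{\alpha,\gamma}$, and $q=q_r$ for some $r\in X$ such that all members of~$C_r$ occur as second components in the computed set. This condition is arithmetical in~$u$, so that $Y_{\alpha,\alpha}\in\mathcal I$.

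Consequently, for every~$J$, we have $q\in G(J)$ iff there are $\alpha,\beta<\omega_1$ such that
\begin{quote}
some machine with oracle $X\oplus z_\beta$ computes~$Y_{\alpha,\alpha}$, and $q$ occurs as a second component in the computed set.
\end{quote}
The displayed condition is a single arithmetical formula in~$X$ with the parameters $g$, $o_\alpha$, $z_\beta$, $q$, which do not depend on~$J$. Replace its quantifiers by countable conjunctions and disjunctions, the atomic statements $r\in X$ by~$H_r$, and the other atomic statements by $\top$ or~$\bot$. This gives countable formulas~$B_{\alpha,\beta,q}$ of bounded rank. The rules $B_{\alpha,\beta,q}\rar q$ make up the required explicit form.
\end{proof}

\begin{proof}[Proof of the Theorem on Unrestricted Explicit Forms]
Part~(i) is Lemma~\ref{lem:upper} for $\kappa=\aleph_0$. Part~(ii) is Lemma~\ref{lem:cov}. Part~(iii) follows from Lemma~\ref{lem:dec} and the theorem of Shelah and Stepr\=ans.
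\end{proof}

\section{Conclusion}

Conservativity of infinitary definitions can be strengthened to eliminability, but only at a cost in size. For positive definitions and positive explicit forms of finite rank, we found that cost exactly at $\aleph_0$, at strongly inaccessible cardinals, at singular strong limit cardinals of uncountable cofinality, and at the finite successors of all these.

We have not determined $c(\kappa)$ at every limit cardinal; for $\kappa=\beth_\omega$, for instance, our bounds are $\pp(\kappa)$ and~$2^\kappa$. Nor have we identified the exact cost of unrestricted explicit forms of countable definitions. It is at least~$\cov$, and ZFC, if consistent, does not prove it equal to~$\dd$.

\begin{thebibliography}{99}

\bibitem[Blass(2010)]{bla10}
Blass, A. 2010. Combinatorial cardinal characteristics of the continuum. In {\it Handbook of Set Theory}. Springer, 395--489.

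\bibitem[Enderton and Putnam(1970)]{end70}
Enderton, H. and Putnam, H. 1970. A note on the hyperarithmetical hierarchy. {\it Journal of Symbolic Logic\/} 35, 429--430.

\bibitem[Ferraris(2005)]{fer05}
Ferraris, P. 2005. Answer sets for propositional theories. In {\it Proceedings of LPNMR}, 119--131.

\bibitem[Ferraris and Lifschitz(2005)]{ferlif05}
Ferraris, P. and Lifschitz, V. 2005. Weight constraints as nested expressions. {\it Theory and Practice of Logic Programming\/} 5, 45--74.

\bibitem[Harrison and Lifschitz(2016)]{har16}
Harrison, A. and Lifschitz, V. 2016. Stable models for infinitary formulas with extensional atoms. {\it Theory and Practice of Logic Programming\/} 16, 771--786.

\bibitem[Jech(2003)]{jec03}
Jech, T. 2003. {\it Set Theory}, third edition. Springer.

\bibitem[Karchmer and Wigderson(1990)]{kar90}
Karchmer, M. and Wigderson, A. 1990. Monotone circuits for connectivity require super-logarithmic depth. {\it SIAM Journal on Discrete Mathematics\/} 3, 255--265.

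\bibitem[Kechris(1995)]{kec95}
Kechris, A. 1995. {\it Classical Descriptive Set Theory}. Springer.

\bibitem[Klawe et~al.(1984)]{kla84}
Klawe, M., Paul, W., Pippenger, N., and Yannakakis, M. 1984. On monotone formulae with restricted depth. In {\it Proceedings of STOC}, 480--487.

\bibitem[Leach(2026)]{lea26}
Leach, E. 2026. Infinite communication complexity and KW games. arXiv:2609.00633.

\bibitem[Lifschitz and Razborov(2006)]{lif06}
Lifschitz, V. and Razborov, A. 2006. Why are there so many loop formulas? {\it ACM Transactions on Computational Logic\/} 7, 261--268.

\bibitem[Miller(2011)]{mil11}
Miller, A. W. 2011. The hierarchy of $\omega_1$-Borel sets. Preprint.

\bibitem[Nisan and Wigderson(1993)]{nis93}
Nisan, N. and Wigderson, A. 1993. Rounds in communication complexity revisited. {\it SIAM Journal on Computing\/} 22, 211--219.

\bibitem[Shelah(1994)]{she94}
Shelah, S. 1994. {\it Cardinal Arithmetic}. Oxford University Press.

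\bibitem[Shelah and Stepr\=ans(1994)]{shs94}
Shelah, S. and Stepr\=ans, J. 1994. Decomposing Baire class 1 functions into continuous functions. {\it Fundamenta Mathematicae\/} 145, 171--180.

\bibitem[Sipser(1983)]{sip83}
Sipser, M. 1983. Borel sets and circuit complexity. In {\it Proceedings of STOC}, 61--69.

\bibitem[Truszczynski(2012)]{tru12}
Truszczynski, M. 2012. Connecting first-order ASP and the logic FO(ID) through reducts. In {\it Correct Reasoning}. Springer, 543--559.

\end{thebibliography}

\end{document}
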